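# A Polynomial-Time Approximation Scheme for Two-Stage Quantile Minimization beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a quantile of the cost of a two-stage linear program is a convex problem when the random right-hand side is log-concave. Lognormal and multimodal distributions fall outside this theory, and for them the problem is usually sampled and solved as a mixed-integer program. In this paper, we give a randomized polynomial-time approximation scheme for independent random parameters from a broad class that includes log-concave, lognormal and Gaussian mixture distributions. For every level $\tau$ and every fixed $\delta>0$, it returns a decision whose cost exceeds the optimal $\tau$-quantile, plus an arbitrarily small tolerance, with probability at most $(1+\delta)(1-\tau)$. The numbers of decisions, constraints and random parameters are unrestricted. The scheme rests on a new dimension-free inequality: the first-order form of Prékopa's theorem remains almost true without log-concavity, provided that no single parameter is influential. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the scheme cannot be made fully polynomial and cannot be extended to independent discrete parameters.

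## 1. Introduction

Planning under uncertainty often calls for a cost that can be guaranteed with a prescribed probability. In a two-stage model, this means minimizing a quantile of the optimal value of a linear program with a random right-hand side. Tsang, Sit and Wong (2025) studied this problem in the presence of contextual information. They proved that its sample counterpart is consistent, and they designed a finitely convergent constraint generation method for the resulting mixed-integer program.

Their work leaves open whether the problem can be solved efficiently. Their appointment scheduling experiments use lognormal service durations, and some instances with eight appointments and 500 scenarios are not solved within an hour. For log-concave durations, the underlying problem would be convex by the theorem of Prékopa (1973). That theorem says nothing about lognormal durations, or about the multimodal distributions that arise from mixed populations and kernel estimates.

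In this paper, we show that these problems can be approximated arbitrarily well in polynomial time. The reason is that, up to a small error, their non-convexity is carried by a bounded number of random parameters, regardless of the size of the model. These parameters depend on the decisions being compared, and they are neutralized by revealing a noisy observation of their values.

### 1.1. Contributions

Our results concern structure, algorithms and hardness.

- *Structure.* We prove a dimension-free, approximate version of Prékopa's theorem for product distributions that are not log-concave (Theorem 1).
- *Computational Algorithm.* We give a polynomial-time approximation scheme for two-stage quantile minimization under such distributions (Theorem 2). To our knowledge, it is the first for general recourse, or for arbitrarily many joint chance constraints, in a setting where the problem is non-convex and the number of random parameters is unbounded.
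- *Hardness.* We rule out a fully polynomial scheme for one fixed mixture of two Gaussians, at every quantile level. When the mixture is replaced by a fair coin, we rule out every constant guarantee on the level (Theorem 3).

### 1.2. Organization of the Paper

Section 2 reviews earlier work, and Section 3 states the problem and our assumptions. Section 4 develops the approximate convexity properties on which the algorithm of Section 5 is built. Section 6 gives the hardness results, and Section 7 concludes. The proofs are in Appendix A.

## 2. Relevant Literature

We discuss two lines of research: convexity of probability functions, and algorithms with performance guarantees.

### 2.1. Convexity of Probability Functions

For a cost that is jointly convex in the decision and the random vector, all quantiles are convex in the decision when the distribution is log-concave (Prékopa, 1973), or more generally a convex measure (Borell, 1975). Work on *eventual convexity* obtains convexity above a threshold level for separable constraints (Henrion and Strugarek, 2008), elliptical distributions (van Ackooij and Malick, 2019) and related models (Laguel et al., 2021; Zhang and Lisser, 2026). In contrast, we treat every level and every recourse structure, including NP-hard instances.

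Our analysis uses several known ideas. Borell (2000) proved the Prékopa–Leindler inequality by adding drifts to a common Brownian motion. Lehec (2013) developed the entropy form of this method with the drift of Föllmer (1985), and we use his coupling. Our new step is to control the error caused by a nonlinear change of each coordinate. Isolating influential coordinates by hypercontractivity follows Friedgut (1998). The principle that low influences lead to Gaussian behavior is due to Mossel et al. (2010), although we do not use their invariance theorem. Conditioning on noisy observations is in the spirit of Eldan (2013).

### 2.2. Computational Methods

Randomized polynomial-time methods for log-concave probabilistic constraints go back to Kannan et al. (1995). With finitely many scenarios, joint chance constraints with random right-hand sides are NP-hard (Luedtke et al., 2010). Safe convex approximations (Nemirovski and Shapiro, 2006) ensure feasibility but not near-optimality. General methods for approximately convex functions require an error that vanishes as the dimension grows (Belloni et al., 2015), which is not available here.

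The closest approximation schemes are those of Daskalakis et al. (2014) and De (2018). They also enumerate a few influential variables. Both concern a *single* linear inequality with independent random coefficients, so that the remaining sum can be handled by a central limit theorem. A two-stage cost is a maximum of possibly exponentially many linear forms, and no such reduction applies to it.

## 3. Quantile Minimization Problem

### 3.1. The Problem

Let $\mathcal X\subset\mathbb R^n$ be a nonempty rational polytope. For $\xi\in\mathbb R^\ell$, consider the second-stage cost
$$f(x,\xi)=\min\{q^\top y\mid Tx+Wy+C\xi\ge h,\ y\ge0\}.$$
The data are rational, and $f$ is assumed finite for $x\in\mathcal X$ and $\xi$ in the support. We fix the contextual information and write $\mathbb P$ for the conditional distribution of $\xi$. For $\tau\in(0,1)$, the problem is
$$v^\star=\min_{x\in\mathcal X}Q_\tau(x),\qquad Q_\tau(x)=\inf\{t\mid \mathbb P(f(x,\xi)\le t)\ge\tau\}.\tag{1}$$
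By duality, $f$ is a maximum of finitely many affine functions. Hence $Q_\tau$ is continuous and has a minimizer $x^\star$. We call $\hat x\in\mathcal X$ a *$(\delta,\zeta)$-solution* if
$$\mathbb P\big(f(\hat x,\xi)>v^\star+\zeta\big)\le(1+\delta)(1-\tau).$$
Joint chance constraints correspond to taking $f$ to be the largest constraint violation.

### 3.2. Assumptions

Let $\Theta\in C^3(\mathbb R)$ satisfy $\Theta'>0$. We say that $\Theta$, and the distribution of $\Theta(g)$ for a standard normal $g$, have *curvature at most $K$* if
$$|(\log\Theta')'|\le K\qquad\text{and}\qquad|(\log\Theta')''|\le K^2.$$
Curvature does not depend on location or scale.

**Assumption 1.** The components of $\xi$ are independent. Each has either curvature at most $K$ or a log-concave density.

Accordingly, we write $\xi=(\Theta(g),\chi)$. Here $g$ has the standard Gaussian distribution $\gamma$ on $\mathbb R^d$, the map $\Theta=(\Theta_1,\dots,\Theta_d)$ acts componentwise, and $\chi$ collects the log-concave components. Since $C$ is arbitrary, the right-hand sides $C\xi$ may be strongly dependent.

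**Assumption 2.** We have $|\Theta_i(0)|\le1$ and $\Theta_i'(0)\in[1,2]$. Each component of $\chi$ has mean in $[-1,1]$ and variance in $[1,4]$. To $k$ bits of accuracy, $\Theta_i(w)$ can be evaluated in time polynomial in $k$ and $|w|$, and each component of $\chi$ can be sampled in time polynomial in $k$.

The normalization in Assumption 2 is obtained by absorbing locations and scales into $h$ and $C$.

**Example 3.1.** Normal distributions have curvature $0$. The maps $\exp(m+\sigma g)$, $\sinh(m+\sigma g)$ and $1/(1+e^{-m-\sigma g})$ have curvature at most $\sigma$. They generate the lognormal and the two other Johnson families. In particular, a lognormal distribution with coefficient of variation $\nu$ has $K^2=\log(1+\nu^2)$.

The next proposition covers multimodal distributions, including Gaussian-kernel smoothings of weighted samples.

**Proposition 1.** *Consider a finite mixture $\sum_jw_j\mathcal N(m_j,\sigma^2)$ whose means lie in an interval of length $R\sigma$. Its curvature is bounded by a function of $R$ alone. The corresponding mixture of lognormals has curvature bounded by a function of $R$ and $\sigma$.*

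## 4. Approximate Convexity Properties

In Section 4.1, we state the inequality that replaces Prékopa's theorem. In Section 4.2, we give the tools for enforcing its hypotheses.

For measurable $F:\mathbb R^d\to[0,1]$, write $\gamma(F)=\int F\,d\gamma$ and $P_rF(w)=\mathbb EF(w+\sqrt r\,g)$. Recall that $|\nabla P_rF|\le r^{-1/2}$. We measure the *influence* of a set $S$ of coordinates by
$$I_r(F;S)=\mathbb E\max_{i\in S}\big|(\partial_iP_rF)(\sqrt{1-r}\,g)\big|,$$
with $I_r(F;\emptyset)=0$.

### 4.1. A Tangent Inequality

Let $\varphi:\mathbb R^\ell\to[0,\infty)$ have a Lipschitz gradient, and let $B\subset\mathbb R^\ell$ be compact and convex. Later, $e^{-\varphi}$ will approximate the indicator of the outcomes that are cheap for the current decision, and $B$ will consist of outcomes that are cheap for $x^\star$. Define
$$F(w)=\mathbb E_\chi e^{-\varphi(\Theta(w),\chi)},\qquad G(w)=\mathbb P_\chi\big((\Theta(w),\chi)\in B\big),\tag{2}$$
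$$\psi(\xi)=\min_{\xi'\in B}\langle\nabla\varphi(\xi),\xi-\xi'\rangle-\varphi(\xi).$$

**Theorem 1.** *Suppose that Assumption 1 holds, and that $a=\gamma(F)$ and $b=\gamma(G)$ are at least $\rho>0$. Let*
$$\Delta=\frac1a\,\mathbb E\big[e^{-\varphi(\xi)}\psi(\xi)\big]-\log\frac ab.$$
*There is a constant $\kappa$, depending only on $\rho$ and on an upper bound for $K$, with the following properties.*

*(i) We always have $\Delta\le\kappa K^2$.*

*(ii) Let $s\in(0,1/2]$ and $S\subseteq\{1,\dots,d\}$. Suppose that $I_s(F;S)\le\sqrt s$, that $I_s(G;S)\le\sqrt s$, and that $\Theta_i$ has curvature at most $K\sqrt s$ for every $i\notin S$. Then $\Delta\le\kappa s^{1/8}$.*

For $K=0$, the conclusion $\Delta\le0$ is the derivative of the Prékopa–Leindler inequality. Part (ii) makes the error arbitrarily small for any fixed $K$, uniformly in the dimension.

### 4.2. Conditioning on Cells

Fix $s\in(0,1/2]$. For a set $J$ of coordinates and $\alpha\in\mathbb R^J$, the *cell* $(J,\alpha)$ is the distribution obtained by replacing $g_J$ with $\alpha+\sqrt s\,g_J$. In this cell, the coordinates in $J$ have curvature at most $K\sqrt s$.

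Write $F^{J,\alpha}(g)=F(\alpha+\sqrt s\,g_J,g_{J^c})$. Throughout, $Y$ denotes a random center with distribution $\mathcal N(0,(1-s)I_J)$. Averaging the cells $(J,Y)$ recovers the original distribution.

**Lemma 1.** *Let $F:\mathbb R^d\to[0,1]$ be measurable, $r\in(0,s]$ and $\eta\in(0,1)$.*

*(a) There is a set $J$ with $I_r(F;J^c)\le\eta$ and $|J|\le D(r,\eta):=\frac2r\big(\frac2{r\eta^3}\big)^{4/r}$.*

*For any disjoint sets $J$ and $S$, the following also hold.*

*(b) $\mathbb E\,I_r(F^{J,Y};S)\le I_{rs}(F;S)$. As functions of $\alpha$, the quantities $I_r(F^{J,\alpha};S)$ and $\gamma(F^{J,\alpha})$ are Lipschitz with constants $1/(r\sqrt s)$ and $1/\sqrt s$, respectively.*

*(c) $\mathbb E\,|\gamma(F^{J,Y})-\gamma(F)|^2\le|J|\,r^{-1/2}I_r(F;J)$.*

*(d) $\mathbb P\big(|\gamma(F^{J,Y})-\gamma(F)|\le\eta\big)\ge s\eta^3/4$.*

## 5. Averaged Constraint Generation Method

### 5.1. Averaged Cuts

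To remove atoms from the cost distribution, we append a standard normal component $\xi_0$ to $\xi$ and put $\tilde f=f+\zeta\xi_0/(3R)$. Given $x\in\mathcal X$ and a threshold $t$, define
$$A=\{\xi\mid\tilde f(x,\xi)\le t\},\qquad\varphi(\xi)=\tfrac L2\operatorname{dist}(\xi,A)^2.\tag{3}$$
The numbers $R$ and $L$ are polynomially bounded and are chosen in Appendix A.4.

The value $\varphi(\xi)$ is the optimum of a convex quadratic program in the displacement and the recourse variables. In this program, $(x,\xi)$ enters only the right-hand side. Let $\pi$ be an optimal multiplier of the recourse constraints, and put $c(\xi)=-T^\top\pi$. Then $(c(\xi),\nabla\varphi(\xi))$ is a subgradient of the optimal value at $(x,\xi)$. This value vanishes at $(x',\xi')$ whenever $\tilde f(x',\xi')\le t$. Therefore
$$\tilde f(x',\cdot)\le t\ \text{ on }B\quad\Longrightarrow\quad c(\xi)^\top(x'-x)\le\psi(\xi)\ \text{ for every }\xi.\tag{4}$$
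Consequently, when Theorem 1 gives $\mathbb E[e^{-\varphi}\psi]<0$, a weighted average of the dual vectors $c(\xi)$ separates $x$ from $x'$.

### 5.2. The Algorithm

Theorem 1(ii) requires low influences for both $x^\star$ and the current decision $x$. The influential coordinates for $x^\star$ are guessed once. Those for $x$ are found again at every iteration.

Algorithm 1 has an additive accuracy $\eta$. It uses constants $s,D_1,D_2$ and two finite grids of cell centers, called inner and outer. All of these depend only on $K$ and $\eta$. For $\tau\ge1/2$, it is applied at level $\tau^m$ to the maximum of $m=\lceil1/(1-\tau)\rceil$ independent copies of the cost.

> **Algorithm 1.** A *guess* consists of a set $J^\star$ with $|J^\star|\le D_2$ and a label $b_\alpha\in\eta\mathbb Z\cap[0,1]$ for each outer center $\alpha\in\mathbb R^{J^\star}$. For every guess, run the ellipsoid method for a prescribed polynomial number of iterations. At an iterate outside $\mathcal X$, cut with a violated inequality. At an iterate $x\in\mathcal X$, record $x$ and perform the following steps.
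>
> **Step 1: Worst cell.** For each $\alpha$ with $b_\alpha\ge12\eta$, compute an empirical $(b_\alpha-7\eta)$-quantile of $\tilde f(x,\xi)$ in the cell $(J^\star,\alpha)$. Let $t$ be the largest of these quantiles, and fix a center $\alpha$ attaining it. Define $\varphi$ and $F$ by (3) and (2), and put $F_1=F^{J^\star,\alpha}$.
>
> **Step 2: Refinement.** Enumerate the sets $J$ disjoint from $J^\star$ with $|J|\le D_1$, and the inner centers $\beta\in\mathbb R^J$. Put $F_2=F_1^{J,\beta}$ and $S=(J^\star\cup J)^c$. Select a pair $(J,\beta)$ for which sampled estimates of $|\gamma(F_2)-\gamma(F_1)|$ and $I_s(F_2;S)$ are at most $5\eta/2$ and $3\sqrt s/4$, respectively.
>
> **Step 3: Cut.** Draw $\xi^1,\dots,\xi^N$ from the cell $(J^\star\cup J,(\alpha,\beta))$. Retain the halfspace $\{x'\mid\bar c^\top(x'-x)\le0\}$, where $\bar c=\frac1N\sum_ke^{-\varphi(\xi^k)}c(\xi^k)$.
>
> Abandon a run if a step cannot be performed or the cut is trivial. Using a fresh sample, return the recorded point whose cost $f$ has the smallest empirical $(\tau-20\eta)$-quantile.

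We now state our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\delta,\zeta\in(0,1)$.*

*(a) For fixed $K$ and $\delta$, and every $\tau\in(0,1)$, a $(\delta,\zeta)$-solution of (1) can be found with probability at least $3/4$ in time polynomial in the input size, $\log(1/\zeta)$ and $1/(1-\tau)$.*

*(b) There is an absolute constant $\kappa_0$ with the following property. If $\tau\ge1/2$ and $\delta\ge\kappa_0K^2$, then no guessing or refinement is needed, and the running time is also polynomial in $1/\delta$, with an absolute exponent.*

**Example 5.1.** In single-server appointment scheduling, $\mathcal X$ is a simplex and $f$ is the linear program for waiting, idle and overtime costs. Theorem 2(a) gives an approximation scheme for any number of appointments with independent lognormal durations and bounded coefficients of variation. If these coefficients are at most a small $\nu$, part (b) shows that plain averaged cuts already achieve risk $(1+O(\nu^2))(1-\tau)$.

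**Remark 1.** Suppose that an estimated conditional distribution satisfies our assumptions and lies within total variation distance $\epsilon<\tau$ of the true one. Its optimal value at level $\tau-\epsilon$ is at most $v^\star$. Applying Theorem 2 at that level gives a decision whose true cost exceeds $v^\star+\zeta$ with probability at most $(1+\delta)(1-\tau+\epsilon)+\epsilon$.

## 6. Computational Hardness

The next theorem shows that Theorem 2(a) cannot be made fully polynomial, and that independence alone is insufficient.

**Theorem 3.** *Fix a rational $\tau\in(0,1)$ and suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) Let the components of $\xi$ be independent with distribution $\frac12\mathcal N(0,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$, where $\sigma=10^{-4}$. No algorithm finds a $(\delta,\zeta)$-solution with probability $3/4$ in time polynomial in the input size, $1/\delta$ and $1/\zeta$.*

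*(b) Let the components of $\xi$ be independent and uniform on $\{0,1\}$, and fix $\tau'\in(0,\tau)$. No algorithm finds, with probability $3/4$, a point $\hat x\in\mathcal X$ satisfying $\mathbb P(f(\hat x,\xi)\le v^\star+\zeta)\ge\tau'$ in time polynomial in the input size and $\log(1/\zeta)$.*

By Proposition 1, the instances in part (a) are covered by Theorem 2. Part (b) is a short consequence of a theorem of Guruswami and Raghavendra (2009). It shows that products of empirical marginals are intractable in the worst case, whereas smoothing them with a bandwidth proportional to their range yields an approximation scheme.

## 7. Conclusion

We have shown that two-stage quantile minimization has a polynomial-time approximation scheme for a broad class of independent distributions without log-concavity. Under a standard complexity assumption, it has no fully polynomial one.

The exponent in Theorem 2(a) grows very quickly with $K$ and $1/\delta$, so that part is a complexity result rather than a practical method. The simpler method of part (b) has not been tested numerically. It also remains open whether the scheme extends to power-law tails, to dependence through a copula, or to an exponent independent of $\delta$.

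## Appendix A. Mathematical Proofs

### A.1. Proof of Proposition 1

We may assume that $\sigma=1$ and $|m_j|\le R$. Let $H(u)=-\log\mathbb P(g>u)$ for a standard normal $g$. We use standard properties of the normal hazard rate $H'$: we have $0<H''<1$, the derivative $H'''$ is bounded, and $H'(u)$ is comparable to $1+|u|$ on $[-2R,\infty)$. All bounds below depend only on $R$.

Put $\bar H(u)=-\log\sum_jw_je^{-H(u-m_j)}$. Taking moments over $j$ with weights proportional to the summands gives
$$\bar H'=\mathbb EH',\qquad\bar H''=\mathbb EH''-\operatorname{Var}H',\qquad\bar H'''=\mathbb EH'''-3\operatorname{Cov}(H',H'')+\mathbb E(H'-\mathbb EH')^3.$$
The values $H'(u-m_j)$ differ by at most $2R$, so $\bar H''$ and $\bar H'''$ are bounded.

The map $\Theta$ satisfies $\bar H(\Theta(u))=H(u)$ and $|\Theta(u)-u|\le R$. For $u\ge0$, both $H'(u)$ and $\bar H'(\Theta(u))$ are comparable to $1+u$. Hence $\Theta'=H'/\bar H'(\Theta)$ is bounded, and so is
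$$(\log\Theta')'=H''/H'-\Theta'\,\bar H''(\Theta)/\bar H'(\Theta).$$
It follows that $\Theta''$ is bounded. One more differentiation bounds $(\log\Theta')''$. Reflection handles $u\le0$.

The lognormal statement follows from $\log(e^{\sigma\Theta})'=\log\sigma+\sigma\Theta+\log\Theta'$. ∎

### A.2. Proof of Theorem 1

We divide the proof into four steps.

*Step 1: The log-concave components.* Fix $w,w'\in\mathbb R^d$ with $G(w')>0$. Put $\varphi_w=\varphi(\Theta(w),\cdot)$ and $B'=\{\chi'\mid(\Theta(w'),\chi')\in B\}$. For $\theta\in[0,1/2]$, let
$$\varphi^\theta(\chi)=(1-\theta)\min_{\chi'\in B'}\varphi_w\Big(\frac{\chi-\theta\chi'}{1-\theta}\Big).$$
Since $\chi$ has a log-concave density, the Prékopa–Leindler inequality gives
$$\mathbb Ee^{-\varphi^\theta(\chi)}\ge F(w)^{1-\theta}G(w')^\theta,$$
with equality at $\theta=0$. Because $\nabla\varphi$ is Lipschitz,
$$\varphi^\theta=\varphi_w+\theta\psi_0+O\big(\theta^2(1+|\chi|^2)\big),\qquad\psi_0(\chi)=\min_{\chi'\in B'}\langle\nabla\varphi_w(\chi),\chi-\chi'\rangle-\varphi_w(\chi).$$
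Differentiating at $\theta=0$, by dominated convergence, yields $\mathbb E[e^{-\varphi_w}\psi_0]/F(w)\le\log F(w)-\log G(w')$.

Restrict the minimum defining $\psi$ to the points $(\Theta(w'),\chi')$, and use $\partial_iF(w)=-\Theta_i'(w_i)\mathbb E_\chi[e^{-\varphi}\partial_i\varphi]$. We obtain
$$\frac{\mathbb E_\chi\big[(e^{-\varphi}\psi)(\Theta(w),\chi)\big]}{F(w)}\le\sum_{i=1}^d\partial_i\log F(w)\,\frac{\Theta_i(w_i')-\Theta_i(w_i)}{\Theta_i'(w_i)}+\log\frac{F(w)}{G(w')}.\tag{A.1}$$
If $\chi$ is absent, (A.1) is immediate.

*Step 2: The coupling.* Let $\mathsf W$ be a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. Consider
$$dX_t=d\mathsf W_t+u_t\,dt,\qquad X_0=0,\qquad u_t=\nabla\log P_{1-t}F(X_t).$$
The drift is smooth on $[0,1)\times\mathbb R^d$, so pathwise uniqueness holds. By Lehec (2013, Theorem 4), there is a strong solution, its law has density $F(X_1)/a$ with respect to Wiener measure, and
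$$\tfrac12\,\mathbb E\int_0^1|u_t|^2dt=\mathbb E\log\big(F(X_1)/a\big).\tag{A.2}$$

Put $M_t=P_{1-t}F(X_t)\in(0,1]$. The variable $X_t$ has density $P_{1-t}F/a$ with respect to $\mathcal N(0,tI)$, so $\mathbb EM_t^{-1}=1/a$. The processes $X$ and $\mathsf W$ generate the same filtration. Thus, given $\mathcal F_t$, the vector $(X_1-X_t)/\sqrt{1-t}$ has density
$$\varrho_t(g)=F(X_t+\sqrt{1-t}\,g)/M_t$$
with respect to $\gamma$. In particular, $\|\varrho_t\|_{L^2(\gamma)}\le M_t^{-1/2}$.

Define $X'$ and $u'$ in the same way from $G$, using the *same* Brownian motion. Let $K_i\le K$ be the curvature bound of $\Theta_i$, and set
$$V_t=X'_t-X_t,\qquad\mathcal E=\int_0^1(|u_t|^2+|u_t'|^2)\,dt,\qquad\Lambda=\max_i\sup_tK_i|V_{t,i}|,\qquad\lambda=\Lambda e^\Lambda.$$
Then $\dot V=u'-u$ and $\int_0^1|\dot V|^2dt\le2\mathcal E$, so $\Lambda\le K\sqrt{2\mathcal E}$.

Itô's formula gives $d\log M_t=\langle u_t,d\mathsf W_t\rangle+\frac12|u_t|^2dt$. Hence $M_t^{-1/2}\exp\big(\frac18\int_0^t|u|^2\big)$ is a positive local martingale started at $a^{-1/2}$. Since $M_t\le1$, we get $\mathbb E\exp\big(\frac18\int_0^1|u|^2\big)\le a^{-1/2}$. The same argument applies to $u'$. By the Cauchy–Schwarz inequality,
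$$\mathbb Ee^{\mathcal E/16}\le\rho^{-1/2}.\tag{A.3}$$

*Step 3: The nonlinear term.* Put $m_i(w,v)=\Theta_i'(w+v)/\Theta_i'(w)$. Evaluate (A.1) at $(X_1,X_1')$, take expectations, and use (A.2) for both processes. This gives
$$\Delta\le\mathbb E\int_0^1\Big[\sum_i\partial_i\log F(X_1)\,m_i(X_{1,i},V_{t,i})\,\dot V_{t,i}+\tfrac12|u_t|^2-\tfrac12|u_t'|^2\Big]dt.\tag{A.4}$$

We check absolute integrability. A nonnegative function with $L$-Lipschitz gradient satisfies $|\nabla\varphi|^2\le2L\varphi$. It follows that $|\nabla F(w)|^2/F(w)=O(e^{2K|w|})$, so $\nabla\log F(X_1)$ is square integrable. Moreover, $m_i(\cdot,V_{t,i})\le e^\Lambda$, and $e^\Lambda\sqrt{\mathcal E}$ is square integrable by (A.3).

We now condition the integrand on $\mathcal F_t$. The curvature bounds give, for every $w$,
$$|m_i(w,V_{t,i})-1|\le\lambda,\qquad|\partial_wm_i(w,V_{t,i})|\le e^{K_i|V_{t,i}|}K_i^2|V_{t,i}|\le K\lambda.$$
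Let $\bar m_i=m_i(X_{t,i},V_{t,i})$, and define
$$n_i(g_i)=\frac{m_i(X_{t,i}+\sqrt{1-t}\,g_i,V_{t,i})-\bar m_i}{\sqrt{1-t}},\qquad k_i(g_i)=g_in_i(g_i)-n_i'(g_i).$$
Gaussian integration by parts gives
$$\mathbb E\big[\partial_i\log F(X_1)\,m_i(X_{1,i},V_{t,i})\mid\mathcal F_t\big]=\bar m_iu_{t,i}+\int n_i\,\partial_i\varrho_t\,d\gamma=\bar m_iu_{t,i}+\int k_i\varrho_t\,d\gamma.$$

The functions $k_i$ have mean zero under $\gamma$ and depend on different coordinates, so they are orthogonal. Also $|k_i|\le K\lambda(1+g_i^2)$, which gives $\|k_i\|_{L^2(\gamma)}\le\sqrt6K\lambda$. Therefore
$$\Big|\sum_i\dot V_{t,i}\int k_i\varrho_t\,d\gamma\Big|\le\sqrt6\,K\lambda\,|\dot V_t|\,M_t^{-1/2}.$$
The remaining terms satisfy
$$\sum_i\bar m_iu_{t,i}\dot V_{t,i}+\tfrac12|u_t|^2-\tfrac12|u_t'|^2\le\lambda|u_t||\dot V_t|-\tfrac12|\dot V_t|^2\le\tfrac12\lambda^2|u_t|^2.$$
Insert both bounds into (A.4). The Cauchy–Schwarz inequality and $\mathbb EM_t^{-1}\le1/\rho$ yield
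$$\Delta\le\tfrac12\mathbb E[\lambda^2\mathcal E]+K\sqrt{12\,\mathbb E[\lambda^2\mathcal E]/\rho}.\tag{A.5}$$

*Step 4: Bounding the displacement.* Implied constants in this step depend only on $\rho$ and the upper bound for $K$. From $\Lambda\le K\sqrt{2\mathcal E}$ and (A.3), we have $\mathbb E[\lambda^2\mathcal E]=O(K^2)$. Together with (A.5), this proves (i).

Under the hypotheses of (ii), a coordinate outside $S$ contributes at most $K\sqrt{2s\mathcal E}$ to $\Lambda$. For a coordinate in $S$, the time interval $[1-s,1]$ contributes at most the same amount. Hence
$$\Lambda\le K\sqrt{2s\mathcal E}+K\int_0^{1-s}\Big(\max_{i\in S}|u_{t,i}|+\max_{i\in S}|u'_{t,i}|\Big)dt.$$
For $t\le1-s$, the density of $X_t$ and Jensen's inequality give
$$\mathbb E\max_{i\in S}|u_{t,i}|=\frac1a\,\mathbb E\max_{i\in S}\big|(\partial_iP_{1-t}F)(\sqrt t\,g)\big|\le\frac{I_s(F;S)}a\le\frac{\sqrt s}\rho.$$
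The same bound holds for $u'$, so $\mathbb E\Lambda=O(\sqrt s)$. By (A.3),
$$\mathbb E[\lambda^2\mathcal E]\le(\mathbb E\Lambda)^{1/2}\big(\mathbb E[\Lambda^3e^{4\Lambda}\mathcal E^2]\big)^{1/2}=O(s^{1/4}).$$
Now (A.5) proves (ii). ∎

### A.3. Proof of Lemma 1

(a) Let $h_i(g)=(\partial_iP_{r/2}F)(\sqrt{1-r/2}\,g)$, so that $\sum_i\|h_i\|_2^2\le2/r$. The function $(\partial_iP_rF)(\sqrt{1-r}\,g)$ is the image of $h_i$ under the Gaussian noise operator with squared correlation $(1-r)/(1-r/2)$. This number is at most $1/(p-1)$ for $p=2+r/2$. By Nelson (1973), the operator is therefore a contraction from $L^2(\gamma)$ to $L^p(\gamma)$.

Take $\theta=(r\eta^3/2)^{4/r}$ and $J=\{i\mid\|h_i\|_2^2>\theta\}$. Then $|J|\le2/(r\theta)=D(r,\eta)$, and
$$I_r(F;J^c)^p\le\sum_{i\notin J}\|h_i\|_2^p\le\frac2r\,\theta^{r/4}=\eta^3\le\eta^p.$$

(b) For $i\notin J$,
$$(\partial_iP_rF^{J,\alpha})(w)=\mathbb E\,(\partial_iP_{rs}F)\big(\alpha+\sqrt s\,w_J,\ w_{J^c}+\sqrt{r-rs}\,g'\big),$$
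where $g'$ is standard Gaussian. When $\alpha=Y$ and $w=\sqrt{1-r}\,g$, the argument has distribution $\mathcal N(0,(1-rs)I)$. Jensen's inequality gives the first claim.

The derivative of the left side in $\alpha$ along a unit vector $e$ is an expectation of $F$ times $\langle e,g_J\rangle g_i/(r\sqrt s)$. Its absolute value is at most $1/(r\sqrt s)$. For $\gamma(F^{J,\alpha})$, the corresponding factor is $\langle e,g_J\rangle/\sqrt s$.

(c) By the Gaussian Poincaré inequality and Jensen's inequality, the variance is at most $\sum_{i\in J}\mathbb E|(\partial_iP_rF)(\sqrt{1-r}\,g)|^2$. Now use $|\partial_iP_rF|\le r^{-1/2}$.

(d) Put $Z=\gamma(F^{J,Y})-\gamma(F)$, $p=\mathbb P(|Z|\le\eta)$ and $p_\pm=\mathbb P(\pm Z>\eta)$. The claim is clear if $p\ge1/8$. Otherwise, replacing $F$ by $1-F$ if necessary, we have $p_+\ge7/16$. Since $\mathbb EZ=0$ and $|Z|\le1$, we get $p_-\ge\eta(p_+-p)\ge5\eta/16$.

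The truncation of $Z$ to $[-\eta,\eta]$ thus has variance at least $4\eta^2p_+p_-\ge\eta^3/2$. By the Poincaré inequality and (b), this variance is at most $p/s$. ∎

### A.4. Proof of Theorem 2

*Step 1: Reduction to an additive error.* Put $\eta=\delta/336$. We will show that, whenever $\tau>21\eta$, Algorithm 1 returns with probability at least $3/4$ a point satisfying
$$\mathbb P\big(f(\hat x,\xi)\le v^\star+\zeta\big)\ge\tau-21\eta.\tag{A.6}$$
For smaller $\tau$, every point satisfies (A.6). If $\tau<1/2$, then $21\eta\le\delta(1-\tau)$, so (A.6) suffices.

If $\tau\ge1/2$, let $m=\lceil1/(1-\tau)\rceil$. The maximum of $m$ independent copies of $f(x,\xi)$ is again a second-stage cost. Its $\tau^m$-quantile is $Q_\tau(x)$, and $\tau^m\ge1/8$. Applying (A.6) to this instance gives
$$\mathbb P\big(f(\hat x,\xi)\le v^\star+\zeta\big)\ge\tau(1-168\eta)^{1/m}\ge\tau-336\eta/m\ge\tau-\delta(1-\tau).$$

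*Step 2: Parameters.* Choose the following in order.

1. Take $s\in(0,1/2]$ so that Theorem 1(ii), with $\rho=\eta$, gives $\Delta\le\eta$.
2. Put $p_1=s\eta^3/4$, $D_1=D(s^2,p_1\sqrt s/16)$ and $\omega_1=\eta s^2/4$.
3. In each dimension up to $D_1$, choose a finite inner grid such that $Y$ is within $\omega_1$ of it with probability at least $1-p_1/4$. Let $p_2>0$ be the smallest probability that $Y$ assigns to a ball of radius $\omega_1$ around an inner center.
4. Put $\eta^\star=p_2\eta^2s/(10D_1)$, $D_2=D(s^3,\eta\eta^\star)$ and $\omega_2=\eta^\star s^{5/2}$.
5. In each dimension up to $D_2$, choose a finite outer grid such that $Y$ is within $\omega_2$ of it with probability at least $1-\eta$.

These choices depend only on $K$ and $\eta$.

We have $e^{-K|w|}\le\Theta_i'(w)\le2e^{K|w|}$, and a log-concave density with variance at least one is bounded by one. Hence, under $\mathbb P$ and in every cell used, all component densities and second moments are bounded by a constant $\kappa_1=\kappa_1(K,\eta)$. By Chebyshev's inequality, we can choose a polynomially bounded integer $R$ with $\mathbb P(\|\xi\|_\infty>R)\le\eta$.

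Adding the segment $[-r,r]e_i$ to a convex set adds length at most $2r$ on each line parallel to $e_i$. Doing this for each coordinate in turn shows that, in every cell used,
$$0\le\mathbb Ee^{-\varphi}-\mathbb P(A)\le2\kappa_1\ell r+e^{-Lr^2/2}.$$
Choose $r$ and a polynomially bounded $L$ so that the right side is at most $\eta/2$.

*Step 3: The correct guess.* Let $B$ be the set of points in the support with $\|\xi\|_\infty\le R$ and $\tilde f(x^\star,\xi)\le v^\star+\zeta/3$. It is compact and convex. The function $G$ in (2) satisfies $\gamma(G)\ge\tau-\eta$.

By Lemma 1(a), there is a set $J^\star$ with $|J^\star|\le D_2$ and $I_{s^3}(G;(J^\star)^c)\le\eta\eta^\star$. Call an outer center $\alpha$ *good* if
$$I_{s^2}\big(G^{J^\star,\alpha};(J^\star)^c\big)\le2\eta^\star.$$
For good $\alpha$, let $b_\alpha$ be $\gamma(G^{J^\star,\alpha})$ rounded down to a multiple of $\eta$. Otherwise let $b_\alpha=0$. We analyze the run with this guess.

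Let $[Y]$ be the outer center nearest to $Y$. Let $E_0$ be the event that $|Y-[Y]|\le\omega_2$ and $I_{s^2}(G^{J^\star,Y};(J^\star)^c)\le\eta^\star$. Lemma 1(b) and Markov's inequality give $\mathbb P(E_0)\ge1-2\eta$. On $E_0$, the center $[Y]$ is good and $b_{[Y]}\ge\gamma(G^{J^\star,Y})-2\eta$. Therefore
$$\mathbb E\big[b_{[Y]}\mathbf 1_{E_0}\big]\ge\tau-5\eta.\tag{A.7}$$
In particular, some label is at least $12\eta$.

Fix a good $\alpha$ and put $G_1=G^{J^\star,\alpha}$. We claim that *every* pair $(J,\beta)$ enumerated by the algorithm satisfies
$$I_s(G_1^{J,\beta};S)\le\sqrt s,\qquad|\gamma(G_1^{J,\beta})-\gamma(G_1)|\le\eta.\tag{A.8}$$
If the first bound failed, the influence would exceed $3\sqrt s/4$ throughout the ball of radius $\omega_1$ around $\beta$. Its mean would then exceed $3p_2\sqrt s/4>2\eta^\star$, contradicting Lemma 1(b). If the second bound failed, the deviation would exceed $\eta/2$ on that ball. Its mean square would then exceed $p_2\eta^2/4>2D_1\eta^\star/s$, contradicting Lemma 1(c) with $r=s^2$.

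*Step 4: Validity of the cuts.* For now, suppose that all sampled quantities in this run are accurate in the following sense:

- each empirical quantile has a true level within $\eta/2$ of its target;
- the two refinement estimates have errors at most $\eta/2$ and $\sqrt s/4$;
- the sample average of $e^{-\varphi}\psi$ in each cut step is within $\eta^2/2$ of its mean.

The center $\alpha$ selected by the algorithm has a positive label, so it is good. By the choice of $L$, we have $|\gamma(F_1)-(b_\alpha-7\eta)|\le\eta$.

We first show that a refinement is found. Apply Lemma 1(a) to $F_1$ and remove $J^\star$ from the resulting set. This gives $J$ with $|J|\le D_1$ and $I_{s^2}(F_1;S)\le p_1\sqrt s/16$. By Lemma 1(b), the probability that $I_s(F_1^{J,Y};S)>\sqrt s/4$ is at most $p_1/4$. By Lemma 1(d), the probability that $|\gamma(F_1^{J,Y})-\gamma(F_1)|\le\eta$ is at least $p_1$. Thus some value of $Y$ has both low influence and small deviation, and lies within $\omega_1$ of an inner center $\beta$. At $\beta$, the influence is at most $\sqrt s/2$ and the deviation is at most $2\eta$. This pair passes the test.

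Conversely, any pair that passes satisfies $I_s(F_2;S)\le\sqrt s$ and $|\gamma(F_2)-\gamma(F_1)|\le3\eta$. In the selected cell, we therefore have
$$\eta\le a:=\gamma(F_2)\le b_\alpha-3\eta,\qquad b:=\gamma(G_1^{J,\beta})\ge b_\alpha-\eta.$$
All coordinates outside $S$ have curvature at most $K\sqrt s$ in this cell. Together with (A.8), this verifies the hypotheses of Theorem 1(ii). Since $\log(a/b)\le-(b-a)\le-2\eta$, we obtain
$$\mathbb E[e^{-\varphi}\psi]\le a(-2\eta+\eta)\le-\eta^2.\tag{A.9}$$

The dual vertices of the second stage have polynomial bit size. Hence there is $\theta\in(0,1)$, with $\log(1/\theta)$ polynomially bounded, such that
$$\tilde f\le v^\star+2\zeta/3\ \text{ on }\mathcal X'\times B,\qquad\mathcal X'=x^\star+\theta(\mathcal X-x^\star).$$
If $t\ge v^\star+2\zeta/3$, then (4) and (A.9) give $\bar c^\top(x'-x)\le-\eta^2/2$ simultaneously for all $x'\in\mathcal X'$. The cut is then nontrivial and retains $\mathcal X'$.

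*Step 5: Termination.* Work in the affine hull of $\mathcal X$. After polynomially many central cuts, the ellipsoid has smaller volume than $\mathcal X'$ (Grötschel et al., 1988). Thus some recorded point $x$ has $t<v^\star+2\zeta/3$.

At this point, the event $\{\tilde f(x,\xi)\le t\}$ has probability at least $b_\alpha-12\eta$ in every outer cell. The Lipschitz bound of Lemma 1(b), together with (A.7), gives
$$\mathbb P\big(\tilde f(x,\xi)\le t\big)\ge\mathbb E\big[(b_{[Y]}-13\eta)\mathbf 1_{E_0}\big]\ge\tau-18\eta.$$
Excluding the event $|\xi_0|>R$ yields $\mathbb P(f(x,\xi)\le v^\star+\zeta)\ge\tau-19\eta$.

Suppose that the final sample estimates the distribution function of every recorded cost uniformly within $\eta$. The empirical $(\tau-20\eta)$-quantile at $x$ is then at most $v^\star+\zeta$. The same is true of the returned point, which therefore satisfies (A.6).

*Step 6: Running time and success probability.* There are $O((d+1)^{D_2})$ guesses and $O((d+1)^{D_1})$ refinements per iteration. Each sample requires one linear or convex quadratic program, which is solvable with multipliers in polynomial time (Kozlov et al., 1979).

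Polynomial sample sizes make each accuracy requirement fail with any prescribed inverse polynomial probability:

- Quantiles and distribution functions are controlled by the Dvoretzky–Kiefer–Wolfowitz inequality. Here we use that $\tilde f$ has no atoms in any cell.
- The means $\gamma(F_1)$ and $\gamma(F_2)$ are expectations of bounded variables. Influences are estimated by nested averages, using $\partial_iP_sF_2(w)=s^{-1/2}\mathbb E[g_iF_2(w+\sqrt s\,g)]$.
- We have $|e^{-\varphi}\psi|\le1+\sqrt L\,(|\xi|+R\sqrt\ell)$. The variance of this quantity is polynomially bounded, so Chebyshev's inequality applies.

A union bound gives success probability at least $3/4$.

Polynomially many bits suffice for samples and weights. Indeed, (4) holds exactly at rounded samples, the integrands above have polynomial Lipschitz constants on balls of polynomial radius, and the Lipschitz constant and density of $\tilde f$ are at most exponential. This proves (a).

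*Step 7: Part (b).* After Step 1, the level satisfies $\tau\ge1/8$. Take $J^\star=J=\emptyset$ with the single label $\tau-\eta$, and omit the refinement test. Then
$$1/16\le\tau-9\eta\le a\le\tau-7\eta,\qquad b\ge\tau-\eta.$$
Let $\kappa$ be the constant of Theorem 1 for $\rho=1/16$ and $K\le1$, and put $\kappa_0=\max\{1,336\kappa\}$. The condition $\delta\ge\kappa_0K^2$ implies $K\le1$, and Theorem 1(i) gives $\Delta\le\eta$. Hence (A.9) holds.

The remaining argument is unchanged. The constant $\kappa_1$ is now absolute, and $R$, $L$ and all sample sizes are polynomial in $1/\eta$. ∎

### A.5. Proof of Theorem 3

*Part (a).* We reduce from the maximum stable set problem on a graph with $n$ vertices.

We first construct a gadget. Let $k$ be a multiple of four, and consider a block of $k$ components $\xi_i=\epsilon_i+\sigma g_i$, where the $\epsilon_i$ are fair bits. Let $\theta$ be the mean of the bits, $\bar\xi$ the mean of the block, and $U$ the mean of its $k/4$ largest entries. For $x\in[0,1]$, define
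$$e(x,\xi)=\max\{U-3\bar\xi-0.01,\ \ 0.25-0.3x-\bar\xi\}.$$
This is the value of a linear program, because $U=\min_u\{u+\frac4k\sum_i(\xi_i-u)_+\}$.

Fix $r$ with $|r|\le0.001$, and put $p(x)=\mathbb P(e(x,\xi)\le r)$. The function $p$ is nondecreasing. We claim that
$$p(0)\ge1-2e^{-k/50},\qquad p(\tfrac12)-p(0)\le8^{-k},\qquad p(1)-p(0)\ge2^{-k-1}.\tag{A.10}$$
Since $\mathbb Ee^{|g_1|}<3$, the event $\sigma\|g\|_1/k\le0.001$ fails with probability at most $(3e^{-10})^k\le8^{-k}$. On this event,
$$|\bar\xi-\theta|\le0.001,\qquad\big|U-3\bar\xi-(\min\{1,4\theta\}-3\theta)\big|\le0.007,$$
and the following statements hold.

- If $\theta\ge0.4$, then $e(0,\xi)\le r$.
- The inequalities $e(\frac12,\xi)\le r<e(0,\xi)$ cannot both hold. They would force $\theta\in[0.098,0.252]$, and hence $U-3\bar\xi-0.01\ge0.08$.
- If $\theta=0$, then $e(1,\xi)\le r<e(0,\xi)$.

Hoeffding's inequality gives $\mathbb P(\theta<0.4)\le e^{-k/50}$, and $\mathbb P(\theta=0)=2^{-k}$. This proves (A.10).

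Now take independent blocks $\xi^1,\dots,\xi^n$ and one more component $\xi_0$ with the same mixture distribution. Define
$$\mathcal X=\{x\in[0,1]^n\mid x_i+x_j\le1\text{ for every edge }ij\},\qquad f(x,\xi)=\max\big\{\xi_0,\ M\max_je(x_j,\xi^j)\big\}.$$
Here $M\ge1$ is a fixed integer such that the $\tau$-quantile and the $\sqrt\tau$-quantile of $\xi_0$ lie in $[-M/1000,M/1000]$. Choose $k=O(\log n)$ so that
$$1-2ne^{-k/50}\ge\max\{\sqrt\tau,\tfrac12\},\qquad2n8^{-k}\le2^{-k-2}.$$
Since $f\ge\xi_0$ and $0\in\mathcal X$, the value $v^\star$ lies between these two quantiles. Thus (A.10) applies with $r=v^\star/M$. Put
$$\Pi(x)=\mathbb P\big(f(x,\xi)\le v^\star\big)=\mathbb P(\xi_0\le v^\star)\prod_jp(x_j).$$

The cost is a maximum of $2n+1$ terms. Conditionally on the remaining randomness, each term is affine in a Gaussian variable of variance at least $1/k$, with slope at least $\sigma$ in absolute value. For a block, this variable is the mean of its $g_i$. Hence $f(x,\xi)$ has a density bounded by $(2n+1)\sqrt k/\sigma$.

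This bound has two consequences. First, the optimality of $v^\star$ implies $\Pi(x)\le\tau$ for every $x\in\mathcal X$. Second, for suitable inverse polynomial $\delta$ and $\zeta$, every $(\delta,\zeta)$-solution satisfies $\Pi(\hat x)>\tau\exp(-2^{-k-2})$.

The set $\{j\mid\hat x_j>1/2\}$ is stable. Suppose that a larger stable set exists, with indicator vector $x'$. By (A.10),
$$\log\frac{\Pi(x')}{\Pi(\hat x)}\ge\log\frac{p(1)}{p(0)}-n\log\frac{p(1/2)}{p(0)}\ge2^{-k-1}-2n8^{-k}\ge2^{-k-2}.$$
This gives $\Pi(x')>\tau$, a contradiction. Thus $\hat x$ yields a maximum stable set.

*Part (b).* Guruswami and Raghavendra (2009) proved the following for every $\epsilon>0$. It is NP-hard to distinguish systems of linear equations over $\mathbb Q$ in which a fraction $1-\epsilon$ can be satisfied from those in which at most a fraction $\epsilon$ can be satisfied. Fix $\epsilon$ with $2\epsilon<\min\{\tau',1-\tau\}$.

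Given $N$ equations $a_j^\top x=b_j$, choose $k$ with $N\le2^k<2N$. Assign an equation $j(w)$ to each $w\in\{0,1\}^k$, using every equation once or twice. By Cramer's rule, there are a cube $\mathcal X$ and a tolerance $\zeta$, both of polynomial bit size, with two properties: every consistent subsystem has a solution in $\mathcal X$, and every subsystem solvable within $\zeta$ is consistent.

Let $M$ bound all residuals on $\mathcal X$, and set
$$f(x,\xi)=\max_w\Big\{|a_{j(w)}^\top x-b_{j(w)}|-M\sum_{i:w_i=0}\xi_i-M\sum_{i:w_i=1}(1-\xi_i)\Big\}.$$
For $\xi\in\{0,1\}^k$, this is the residual of equation $j(\xi)$. Each equation has probability at most $2/N$.

In the first case of the promise, $v^\star=0$, so the algorithm must return a point with $\mathbb P(f(\hat x,\xi)\le\zeta)\ge\tau'$. In the second case, no such point exists. This probability can be computed by enumerating the $2^k$ outcomes, so the algorithm would distinguish the two cases. ∎
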